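\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Higher-order Accurate Spectral Density Estimation of Functional Time Series in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flat-top estimators of the spectral density operator are higher-order accurate in Hilbert--Schmidt norm, and they remain so when their negative eigenvalues are set to zero. Simulation and Gaussian calibration, however, use the square root of the estimate, and their error is governed by the Bures--Wasserstein distance. We show that in this distance no positive semi-definite correction of a flat-top estimate has squared risk of smaller order than $T^{-4/5}$, whichever bandwidth sequence is used, even for moving averages of order one. We then construct a positive semi-definite estimator that breaks this barrier by combining the flat-top estimates at all dyadic bandwidths in a semidefinite program. For sub-Gaussian linear processes with spectral smoothness $p\ge2$ and eigenvalue tails of order $k^{-s}$, its squared error, uniformly in frequency, is of order $(\log T/T)^{2p/(2p+1)}+T^{-ps/(p+s)}$. This is the exact minimax rate, except that a logarithmic gap remains at the transition $s=2p/(2p-1)$. The estimator uses neither $p$ nor $s$, needs no lower bound on any eigenvalue, and is also rate optimal in trace norm and in Hilbert--Schmidt norm.

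\medskip\noindent
{\bf Keywords:} Functional time series; flat-top kernel; positive semi-definite estimation; Bures--Wasserstein distance; adaptive minimax estimation
\end{abstract}

\section{Introduction}

The second-order structure of a stationary functional time series $\{X_t\}$ is described by its autocovariance operators $R_u=\E[X_{t+u}\otimes X_t]$, or equivalently by its spectral density operator
\[
F_\omega=\frac1{2\pi}\sum_{u\in\mathbb Z}R_ue^{-iu\omega}.
\]
Horv\'ath et al.\ (2013) \cite{HKR} studied lag-window estimation of the long-run covariance $2\pi F_0$, and Panaretos and Tavakoli (2013) \cite{PT} estimated $F_\omega$ by smoothing the periodogram. Non-negative smoothing weights give a positive semi-definite estimate, but they limit the mean square error to the order $T^{-4/5}$.

Zhu and Politis (2020) \cite{ZP} removed this limit with the flat-top kernels of Politis and Romano (1995) \cite{PR}. They obtained the rate $T^{-2p/(2p+1)}$ in squared Hilbert--Schmidt norm under smoothness of order $p$. Following Politis (2011) \cite{P11}, they restored positivity by clipping the negative eigenvalues, which costs nothing in that norm. Kartsioukas et al.\ (2023) \cite{KSH} later proved that lag-window estimators attain minimax Hilbert--Schmidt rates, and Li et al.\ (2025) \cite{LQWD} gave bounds, uniform in frequency, for high-dimensional functional series. Clipping and its variants remain the usual route to positivity; see Jentsch and Politis (2015) \cite{JP} and Fioravanti and Jentsch (2026) \cite{FJ}.

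A main reason for wanting positivity is to take a square root. One does so to simulate the Gaussian limit of the sample mean, to run a linear process bootstrap \cite{JP}, or to generate new sample paths as in Rub\'in and Panaretos (2020) \cite{RP}. The relevant error is then
\begin{equation}\label{dist}
d(A,B)=\|A^{1/2}-B^{1/2}\|_2 ,
\end{equation}
the square root distance of Pigoli et al.\ (2014) \cite{PADS}. Up to a factor $\sqrt2$, it is the Wasserstein distance between the Gaussian laws $N(0,A)$ and $N(0,B)$. Its integral over frequencies plays the same role for stationary Gaussian processes; see Gray et al.\ (1975) \cite{GNS} for the scalar case. For well-conditioned matrices, $d$ is equivalent to the Hilbert--Schmidt distance. A spectral density operator is never well conditioned, since its eigenvalues accumulate at zero. The results above therefore do not say whether positivity and higher-order accuracy are compatible in the distance (\ref{dist}).

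In this paper we answer that question. We first show that correcting a flat-top estimate, in any way, brings back the rate $T^{-4/5}$. We then construct a data-driven estimator that is positive semi-definite and higher-order accurate in the distance $d$, and we prove a matching lower bound. Apart from logarithms, the minimax squared error is $T^{-\varrho}$, where
\[
\frac1\varrho=\max\Big\{1+\frac1{2p},\ \frac1p+\frac1s\Big\}
\]
and $s$ measures how well the curves are approximated in finite dimension. The scalar rate thus survives precisely when $s\ge2p/(2p-1)$. To our knowledge, no minimax theory for this loss was available, even for spectral density matrices of fixed size that are allowed to be singular.

Several earlier ideas enter the construction. In the scalar case, Paparoditis and Politis (2016) \cite{PP} found that kernel estimators converge at a non-standard rate at a zero of the spectrum, and Patschkowski and Rohde (2016) \cite{PRo} adapted the bandwidth of a density estimator to small values of the density. Intersecting confidence sets across bandwidths is due to Lepski (1990) \cite{Lep} and Goldenshluger and Nemirovski (1997) \cite{GN}. The use of a data taper to protect small spectral values is classical; see Dahlhaus (1988) \cite{Dah}. Our deviation bounds follow the dimension-free approach of Koltchinskii and Lounici (2017) \cite{KL} and rest on an inequality of Krahmer et al.\ (2014) \cite{KMR}. The new difficulty is that, at one and the same frequency, different directions need different bandwidths. These directions are unknown, and they rotate with the frequency.

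Section 2 introduces the model and the $T^{-4/5}$ barrier. Section 3 defines the new estimator, and Section 4 gives its rates and their optimality. All proofs are in the Appendix, Section 5.

\section{Positive semi-definite estimation with a single bandwidth}

Operators act on $\mathcal H=L^2([0,1],\mathbb C)$, and $(x\otimes y)v=\langle v,y\rangle x$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $A\le B$ if $B-A$ is positive semi-definite. Projections are orthogonal, and a scalar added to an operator stands for that multiple of the identity $I$. For $A\ge0$, let $\tau_k(A)$ be the sum of all but the $k$ largest eigenvalues of $A$. We recall that
\begin{equation}\label{PS}
d(A,B)^2\le\|A-B\|_1,\qquad d(A,B)/\sqrt2\le \mathcal W_2\big(N(0,A),N(0,B)\big)\le d(A,B).
\end{equation}
The first inequality is due to Powers and St{\o}rmer (1970) \cite{PSt}. In the second, $A$ and $B$ are real and $\mathcal W_2$ is the quadratic Wasserstein distance. It follows from the Procrustes formula for $\mathcal W_2$ \cite{MPZ} and the Araki--Yamagami inequality \cite{AY}.

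We observe $X_1,\dots,X_T$ from a stationary linear process
\begin{equation}\label{lin}
X_t=\sum_{u\in\mathbb Z}\sum_{i\ge1}\xi_{t-u,i}\,\psi_{u,i},\qquad \psi_{u,i}\in L^2([0,1],\mathbb R),\quad\sum_{u,i}\|\psi_{u,i}\|^2<\infty .
\end{equation}
The $\xi_{t,i}$ are independent, with mean zero and variance one, and $\E e^{x\xi_{t,i}}\le e^{\nu^2x^2/2}$ for all real $x$ and a fixed $\nu\ge1$. Every centred stationary Gaussian series with a spectral density operator has this form in law. For $p\ge2$, $s>0$ and $L>0$, let $\mathcal P(p,s,L)$ be the class of processes (\ref{lin}) that satisfy the following two conditions.

\medskip\noindent
{\bf Condition S.} $\sum_u(1+|u|^p)\|R_u\|_1\le L$.

\medskip\noindent
{\bf Condition D.} For each $k\ge1$ there is a projection $P_k$ of rank less than $k$ such that $\tr[(I-P_k)F_\omega]\le Lk^{-s}$ for all $\omega$.

\medskip
Condition S is the condition $C(p,2)$ of \cite{PT,ZP}, taken in trace norm as in \cite{KSH}. Condition D corresponds to eigenvalues of order at most $k^{-1-s}$. The projections $P_k$ are unknown, and $F_\omega$ may be singular. A finite moving average of Wiener processes with bounded coefficient operators satisfies both conditions with $s=1$ and every $p$.

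Let $\lambda$ be a flat-top function, that is, an even function with $|\lambda|\le1$ which equals one on some interval $[-c,c]$ and vanishes outside $[-1,1]$. Let $h$ be either the constant one or a \emph{smooth taper}, meaning a non-zero $C^\infty$ function $h\ge0$ on $\mathbb R$ that vanishes outside $[0,1]$. Take $h_t$ proportional to $h(t/T)$ with $\sum_{t=1}^Th_t^2=1$. The flat-top estimator with bandwidth $1/M$ is
\begin{equation}\label{ft}
\hat F_{\omega,M}=\frac1{2\pi}\sum_{t,t'=1}^Th_th_{t'}\,\lambda\Big(\frac{t-t'}M\Big)e^{-i(t-t')\omega}X_t\otimes X_{t'} .
\end{equation}
For $h\equiv1$ this is the lag-window estimator of \cite{ZP}.

\begin{theorem}\label{barrier}
Let $M=M_T$ be non-random, with $M\to\infty$ and $M/T\to0$. Let $e_1,e_2,e_3$ be real orthonormal functions, and let $Z_t,\eta_t,\eta_t'$ be independent standard normal variables. There is $c_*>0$ such that the following hold for all large $T$.

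(a) Consider the processes
\[
X_t=\sqrt{1+\theta_1}\,Z_te_1+\big(\eta_t-\eta_{t-1}+\sqrt{\theta_2}\,\eta'_t\big)e_2,\qquad 0\le\theta_1\le T^{-2/5},\quad 0\le\theta_2\le T^{-4/5}.
\]
For every measurable map $\Phi_T$ into the positive semi-definite trace-class operators,
\[
\sup_\theta\E_\theta\, d\big(\Phi_T(\hat F_{0,M}),F_0\big)^2\ge c_*T^{-4/5}.
\]

(b) Let $X_t=Z_te_1+Z_{t-1}e_2+\eta_te_3$. Every estimator with $G_\omega\ge0$ and $G_\omega\ge\hat F_{\omega,M}$ for all $\omega$ satisfies
\[
\int_{-\pi}^\pi\E\, d(G_\omega,F_\omega)^2\,d\omega\ge c_*T^{-4/5}.
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Part (a) covers clipping, thresholding, shrinkage and every other function of the estimate. Part (b) covers clipping and flooring of eigenvalues. It shows that their failure occurs for one fixed process and is not confined to isolated frequencies.

\begin{remark}\label{why}
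In a direction where $F_\omega$ is of order one, the noise in $\hat F_{\omega,M}$ contributes $M/T$ to $d^2$. In a null direction, the window collects power of order $M^{-2}$ from neighbouring frequencies. The flat top cancels the mean of this power but not its fluctuation, which has size $M^{-2}\sqrt{M/T}$ and enters $d^2$ linearly. The two contributions balance at $M=T^{1/5}$.
\end{remark}

\section{Data-dependent estimation with all bandwidths}

From now on $h$ is a smooth taper and $\lambda$ is infinitely differentiable, as is the flat-top function of McMurry and Politis (2004) \cite{MP}. Convolutions are taken on the circle, and $|\alpha|$ denotes the distance from a frequency $\alpha$ to $2\pi\mathbb Z$. Put
\[
\tilde X_\alpha=\frac1{\sqrt{2\pi}}\sum_{t=1}^Th_tX_te^{-it\alpha},\qquad \mathcal I_\alpha=\tilde X_\alpha\otimes\tilde X_\alpha ,
\]
\[
W_M(\alpha)=\frac1{2\pi}\sum_u\lambda(u/M)e^{-iu\alpha},\qquad J_M(\alpha)=\frac{c_MM}{(1+M|\alpha|)^4},
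\]
where $c_M\asymp1$ makes $J_M$ a probability density. Then $\hat F_{\omega,M}=(W_M*\mathcal I)(\omega)$. We measure the size of its noise by the positive semi-definite operator $\hat A_{\omega,M}=(J_M*\mathcal I)(\omega)$.

Fix a Fourier frequency $\omega=2\pi j/T\in[0,\pi]$ and drop it from the notation. Let $\hat\Pi_{M,k}$ project onto eigenvectors of $\hat A_M$ belonging to its $2k$ largest non-zero eigenvalues, or to all of them if there are fewer. Ties are broken measurably, with real eigenvectors at $\omega=0$. For a constant $\kappa\ge1$, call a pair $(M,k)$ of powers of two \emph{admissible} if
\[
M\ge2,\qquad k\ge\log T,\qquad \kappa Mk\le T .
\]
To a trial smoothness $q$ we attach the bias allowance
\[
b_M(q)=\frac{\log T}{\log M}\,M^{-q}.
\]
Let $\mathcal C(q)$ be the set of operators $G\ge0$, with range in the span of $X_1,\dots,X_T$ and with $\tr G\le T$, such that
\begin{align}
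\big|\tr[P(G-\hat F_M)]\big|&\le\kappa\sqrt{\frac{kM}T}\,\tr\Big[P\Big(\hat A_M+\frac{\tau_k(\hat A_M)}k\Big)\Big]+b_M(q),\label{C1}\\
\tr[(I-\hat\Pi_{M,k})G]&\le\kappa\,\tau_k(\hat A_M)+b_M(q)\label{C2}
\end{align}
for every admissible $(M,k)$ and every projection $P$ of rank at most $k$.

Inequality (\ref{C1}) is a confidence statement for the power in each subspace. Its width shrinks with the power observed in that subspace at nearby frequencies, so different subspaces are constrained most tightly by different bandwidths. Inequality (\ref{C2}) limits the mass that $G$ may place in the remaining directions. The sets $\mathcal C(q)$ are compact and convex, and they decrease as $q$ increases.

\medskip\noindent
{\bf DEFINITION OF THE ESTIMATOR.}
\emph{Let $\hat q$ be the largest $q\in\{i/\log T: i=0,1,\dots,\lfloor\log^2T\rfloor\}$ for which $\mathcal C(q)$ is non-empty, and let $\hat G_\omega$ be the element of $\mathcal C(\hat q)$ of least Hilbert--Schmidt norm. If there is no such $q$, put $\hat G_\omega=0$. For other $\omega\in[0,\pi]$, use the nearest Fourier frequency in $[0,\pi]$. Let $\hat G_{-\omega}$ be the complex conjugate of $\hat G_\omega$.}

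\begin{remark}
For a Hermitian matrix $Y$, the bound $\tr[PY]\le b$ holds for all projections of rank at most $k$ if and only if $Y\le x+E$ for some scalar $x\ge0$ and matrix $E\ge0$ with $kx+\tr E\le b$. Hence $\mathcal C(q)$ is described by $O(\log^2T)$ linear matrix inequalities of size at most $T$, and $\hat G_\omega$ can be computed by semidefinite programming and bisection in $q$.
\end{remark}

\section{Higher-order accuracy and optimality}

Write
\[
r=\frac{2p}{2p+1},\qquad \rho_T=\Big(\frac{\log T}T\Big)^{r}+T^{-ps/(p+s)} .
\]

\begin{theorem}\label{upper}
There is $\kappa_0$, depending only on $\lambda$, $h$ and $\nu$, with the following property. Fix $\kappa\ge\kappa_0$. For all $p\ge2$, $s>0$ and $L>0$, uniformly over $\mathcal P(p,s,L)$,
\begin{align}
\E\sup_\omega d(\hat G_\omega,F_\omega)^2&=O(\rho_T)&&\text{if } s\ne2p/(2p-1),\label{R1}\\
\E\sup_\omega\|\hat G_\omega-F_\omega\|_1&=O\big((\log T/T)^{r/2}+T^{-ps/(p+s)}\big)&&\text{if } s\ne1/2,\label{R2}\\
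\E\sup_\omega\|\hat G_\omega-F_\omega\|_2^2&=O\big((\log T/T)^{r}\big).\label{R3}
\end{align}
At the excluded values of $s$, the bounds hold with an additional factor $\log T$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

None of these rates can be improved, even when $p$, $s$ and $L$ are known.

\begin{theorem}\label{lower}
Let $p\ge2$, $s>0$ and $L>0$. For large $T$ and every positive semi-definite estimator, the supremum of each risk in (\ref{R1})--(\ref{R3}) over the Gaussian members of $\mathcal P(p,s,L)$ is at least a constant $c(p,s,L)>0$ times the stated rate. At the single frequency $\omega=0$, the minimax risk for $d^2$ is at least a constant times $T^{-r}+T^{-ps/(p+s)}$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

The first term of $\rho_T$ dominates when $s>2p/(2p-1)$, and the second when $s<2p/(2p-1)$. Curves as rough as Brownian motion have $s=1$, so their minimax rate is $T^{-p/(p+1)}$. The processes in Theorem \ref{barrier} belong to $\mathcal P(p,s,L)$ for all $p$ and $s$, with a suitable $L$. For them, and for finite moving averages of Wiener processes, the risk of $\hat G$ is $O(T^{-1+\epsilon})$ for every $\epsilon>0$.

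\begin{corollary}\label{cor}
Under the conditions of (\ref{R1}),
\[
\E\,\mathcal W_2\big(N(0,2\pi\hat G_0),N(0,2\pi F_0)\big)^2=O(\rho_T).
\]
Suppose also that $\{X_t\}$ is Gaussian. Given the data, let $\{X^*_t\}$ be a centred stationary Gaussian series with spectral density operator $\hat G$. Then $\{X_t^*\}$ has a jointly stationary coupling with a copy $\{X_t'\}$ of the true process, independent of the data, such that $\E\|X_t^*-X_t'\|^2=O(\rho_T)$.
\end{corollary}
\begin{proof} See Appendix. \end{proof}

\begin{remark}
Model (\ref{lin}) and Condition S replace the cumulant conditions of \cite{ZP}, and we do not treat nonlinear or heavy-tailed processes. We have not tried to find a practical numerical value of $\kappa_0$. Theorem \ref{upper} also bounds the integrated risks, but the matching lower bounds concern the supremum over frequencies.
\end{remark}

\section{Appendix: Proofs}

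Throughout, $T$ is large, and $x\lesssim y$ means $x\le Cy$ with $C$ independent of $T$. The same notation is used for the order on operators.

\subsection{Proof of Theorem \ref{barrier}}

We use Theorem 2.2 of Chatterjee (2009) \cite{Cha}. Let $\xi$ be a standard Gaussian vector, and let $f\in C^2$ be such that $f(\xi)$ has a finite fourth moment and variance $\sigma^2$. Then the total variation distance from $f(\xi)$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}\big(\E|\nabla f(\xi)|^4\big)^{1/4}\big(\E\|\nabla^2f(\xi)\|^4\big)^{1/4}.
\]
We also use the elementary bound
\begin{equation}\label{tvn}
d_{TV}\big(N(m_0,\sigma_0^2),N(m_1,\sigma_1^2)\big)\lesssim|m_1-m_0|/\sigma_0+|\sigma_1^2/\sigma_0^2-1| .
\end{equation}

\begin{lemma}\label{tv}
Let $Y\sim N(0,\Sigma)$, let $w$ be a vector and $Q$ a symmetric matrix, and suppose that $\Xi=\Sigma^{1/2}Q\Sigma^{1/2}\neq0$. The law of $(w^\top Y,Y^\top QY)$ is within total variation distance $C\|\Xi\|/\|\Xi\|_2$ of the product of $N(0,w^\top\Sigma w)$ and $N(\tr\Xi,2\|\Xi\|_2^2)$.
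\end{lemma}

\begin{proof}
We may assume that $\|\Xi\|\le\|\Xi\|_2/4$. Write $Y=\Sigma^{1/2}\xi$ and $w^\top Y=(w^\top\Sigma w)^{1/2}g$, where $g=u^\top\xi$ and $|u|=1$. Put $P=I-uu^\top$. Given $g$, the variable $\xi^\top\Xi\xi$ is a quadratic polynomial in $P\xi$. Its mean is $\tr\Xi+(g^2-1)u^\top\Xi u$, and its variance is
\[
2\|P\Xi P\|_2^2+4g^2|P\Xi u|^2=2\|\Xi\|_2^2+O\big((1+g^2)\|\Xi\|^2\big),
\]
which is at least $\|\Xi\|_2^2$. Its gradient has $L^4$ norm $O(\|\Xi\|_2+|g|\|\Xi\|)$, and its Hessian has norm at most $2\|\Xi\|$. By Chatterjee's bound and (\ref{tvn}), its conditional law is within $C(1+g^2)\|\Xi\|/\|\Xi\|_2$ of $N(\tr\Xi,2\|\Xi\|_2^2)$. Now integrate over $g$.
\end{proof}

Let $Q_{tt'}=h_th_{t'}\lambda((t-t')/M)$. Then
\[
\tr Q=1,\qquad\|Q\|\lesssim M/T,\qquad\|Q\|_2^2\asymp M/T .
\]
Let $D$ be the $T\times(T+1)$ matrix with $(Dx)_t=x_t-x_{t-1}$, and put $B=D^\top QD$. Applying $D$ to the indicators of $\{i\ge t\}$ and $\{j<t\}$ gives $\sum_{i\ge t>j}B_{ij}=-Q_{tt}$. Summing over $t$ gives $\sum_{i>j}(i-j)B_{ij}=-1$. Since $B_{ij}=0$ for $|i-j|>M+1$, the Cauchy--Schwarz inequality yields
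\begin{equation}\label{Blow}
\|B\|_2^2\gtrsim(TM^3)^{-1}.
\end{equation}

\noindent{\bf Proof of (a).}
Let $Y_1,Y_2\in\mathbb R^T$ be the two coordinate series, which are independent. The statistic $\hat F_{0,M}$ is a function of $Y_1^\top QY_1$, $Y_1^\top QY_2$ and $Y_2^\top QY_2$, while $2\pi F_0=\mathrm{diag}(1+\theta_1,\theta_2)$. We compare $\theta=0$ with an alternative at squared distance of order $T^{-4/5}$. By the two-point method \cite[Chapter 2]{Tsy}, it suffices to show that the two laws of $\hat F_{0,M}$ are within total variation distance $1/2$. Let $c_0\in(0,1)$ be a small constant. The implied constants below do not depend on it.

Suppose first that $M>c_0T^{1/5}$, and take $\theta=(c_0T^{-2/5},0)$. Condition on $Y_2$ and apply Lemma \ref{tv} to $Y_1$, with $w=QY_2$. The approximation error is $O(\sqrt{M/T})=o(1)$, and the two variance ratios tend to one. The standardized shift of the mean is of order $\theta_1/\|Q\|_2\lesssim\sqrt{c_0}$. By (\ref{tvn}), the distance is $O(\sqrt{c_0})+o(1)$.

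Suppose next that $M\le c_0T^{1/5}$, and take $\theta=(0,T^{-4/5})$. Condition on $Y_1$ and apply Lemma \ref{tv} to $Y_2$, with $w=QY_1$ and with $\Sigma=DD^\top$ or $\Sigma=DD^\top+\theta_2$. In both cases $\|\Xi\|\lesssim M/T$. The two values of $\|\Xi\|_2^2$ are $\|B\|_2^2$ and
\[
\|B\|_2^2+2\theta_2\|D^\top Q\|_2^2+\theta_2^2\|Q\|_2^2=\|B\|_2^2+O(\theta_2M/T).
\]
By (\ref{Blow}), the approximation error is $O(c_0^{5/2})$, and the variance ratio of the quadratic form is $1+O(\theta_2M^4)=1+O(c_0^4)$. Its standardized mean shift is of order $\theta_2/\|B\|_2\lesssim c_0^{3/2}$.

The variance ratio of the linear form is $1+\theta_2|w|^2/|D^\top w|^2$. Here $\E|w|^2\lesssim M/T$ and $\E|D^\top w|^2=\|D^\top Q\|_2^2\ge\|B\|_2^2/4$. A non-zero, non-negative Gaussian quadratic form $S$ satisfies $\E e^{-xS}\le(1+2x\E S)^{-1/2}$ for $x>0$, and hence $\mathbb P(S\le c_0\E S)\le\sqrt{ec_0}$. Together with Markov's inequality for $|w|^2$, this shows that the ratio is $1+O(c_0^{-2}\theta_2M^4)=1+O(c_0^2)$ outside an event of probability $O(\sqrt{c_0})$. The distance is again $O(\sqrt{c_0})$, and a small $c_0$ completes the proof. \qed

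\medskip\noindent{\bf Proof of (b).}
For every unit vector $v$,
\begin{equation}\label{dir}
d(G,F)\ge\big|\langle Gv,v\rangle^{1/2}-\langle Fv,v\rangle^{1/2}\big|.
\end{equation}
A Gaussian quadratic form $S$ with standard deviation $\sigma$ has kurtosis at most $15$. By the H\"older and Paley--Zygmund inequalities, there is therefore an absolute $c_1>0$ with $\mathbb P(S\ge\E S+c_1\sigma)\ge c_1$. Put $B^\omega_{ij}=B_{ij}\cos((i-j)\omega)$, and define $Q^\omega$ likewise. Then $\|B^\omega\|_2\le\|B\|_2$ and $\int\|B^\omega\|_2^2\,d\omega\ge\pi\|B\|_2^2$, and the same holds for $Q$.

For $v=(e_1-e^{-i\omega}e_2)/\sqrt2$ we have $\langle F_\omega v,v\rangle=0$ and $4\pi\langle\hat F_{\omega,M}v,v\rangle=Z^\top B^\omega Z$, where $Z=(Z_0,\dots,Z_T)^\top$. This form has mean $\tr B=2-2\sum_tQ_{t,t+1}\ge0$. By (\ref{dir}), $\E\,d(G_\omega,F_\omega)^2\gtrsim\|B^\omega\|_2$.

For $v=e_3$ we have $2\pi\langle F_\omega v,v\rangle=1$ and $2\pi\langle\hat F_{\omega,M}v,v\rangle=\eta^\top Q^\omega\eta$, which has mean one. By (\ref{dir}), $\E\,d(G_\omega,F_\omega)^2\gtrsim\|Q^\omega\|_2^2$.

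The integrated risk is thus at least a constant times
\[
\|B\|_2+\|Q\|_2^2\gtrsim(TM^3)^{-1/2}+M/T\ge T^{-4/5},
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{upper}}

We first show that the true operator satisfies (\ref{C1}) and (\ref{C2}). We then show that any two solutions are close. In Lemmas \ref{ker}--\ref{feas}, implied constants depend only on $\lambda$, $h$ and $\nu$. Afterwards they may also depend on $p$, $s$, $L$ and $\kappa$.

Let $H_T(\alpha)=\sum_th_te^{-it\alpha}$ and $N_T=|H_T|^2/(2\pi)$. Then $N_T$ is a probability density and $\E\mathcal I=N_T*F$. Fix $\omega$ and $1\le M\le T$, and put
\[
A_M=(J_M*F)(\omega),\qquad E_M=\frac1\pi\sum_{|u|>cM}(R_u^*R_u)^{1/2},\qquad B_M=A_M+E_M .
\]
Condition S gives $\tr E_M\le L(cM)^{-p}$.

\begin{lemma}\label{ker}
(i) $|W_M|\lesssim J_M$ and $|H_T|\lesssim T^{-1/2}J_T$.

(ii) If $V\in\{W_M,J_M\}$ and $N\in\{N_T,J_T\}$, then $|V*N-V|\lesssim(M/T)J_M$.

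(iii) For all $\alpha$, $\pm(F_\alpha-(W_M*F)(\alpha))\le E_M$ and $J_M(\omega-\alpha)F_\alpha\lesssim MB_M$. In particular, $F_\omega\lesssim B_M$.
\end{lemma}

\begin{proof}
The Fourier transforms of $\lambda$ and $h$ are Schwartz functions. Poisson summation gives (i), and also $|W_M'|\lesssim MJ_M$.

In (ii) we therefore have $N\lesssim J_T$ and $|V'|\lesssim MJ_M$ almost everywhere. Split the integral $\int N(x)|V(\alpha-x)-V(\alpha)|\,dx$ at $|x|=(M^{-1}+|\alpha|)/2$. On the inner part the difference is $O(M|x|J_M(\alpha))$, and $\int|x|N(x)\,dx\lesssim1/T$. On the outer part $N(x)\lesssim(M/T)^3J_M(\alpha)$, and $N$ has mass $O((M/T)^3)$. Since $\int|V|\lesssim1$, this proves (ii).

The polar decomposition gives $\pm(zR+\bar zR^*)\le|z|\{(R^*R)^{1/2}+(RR^*)^{1/2}\}$ for complex $z$. As $R_{-u}=R_u^*$, the first claim of (iii) follows. It implies $F_\alpha\lesssim(J_M*F)(\alpha)+E_M$. The second claim then follows from $J_M(\omega-\alpha)J_M(\alpha-x)\lesssim MJ_M(\omega-x)$.
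\end{proof}

We use Theorem 3.1 of Krahmer et al.\ (2014) \cite{KMR}. Let $\xi$ have independent coordinates as in (\ref{lin}). Let $\mathcal A$ be a set of matrices with Hilbert--Schmidt radius $d_F$, operator norm radius $d_O$, and Talagrand functional $\gamma_2$ for the operator norm. Then, for $x>0$,
\begin{equation}\label{kmr}
\sup_{\Gamma\in\mathcal A}\big|\|\Gamma\xi\|^2-\E\|\Gamma\xi\|^2\big|\le C_\nu\{\gamma_2(\gamma_2+d_F)+d_Fd_O\}+x
\end{equation}
outside an event of probability at most
\[
2\exp\Big(-c_\nu\min\Big\{\frac{x^2}{d_O^2(\gamma_2+d_F)^2},\frac x{d_O^2}\Big\}\Big).
\]
The bound extends to sets of Hilbert--Schmidt operators between separable spaces. Indeed, passing to finite subsets and truncating rows and columns increases the three parameters by at most a constant factor, and the truncated forms converge in $L^1$.

\begin{lemma}\label{conc}
Let $\delta=\sqrt{kM/T}\le1$, and let $\varepsilon>0$ be non-random with $\tr[B_M(B_M+\varepsilon)^{-1}]\le20k$. There is $C_0=C_0(\lambda,h,\nu)$ such that, with probability at least $1-6e^{-5k}$,
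\begin{equation}\label{op}
\pm(\hat F_M-F_\omega)\le C_0\delta(B_M+\varepsilon)+E_M,\qquad\pm(\hat A_M-A_M)\le C_0\delta(B_M+\varepsilon).
\end{equation}
For each bounded non-random $\Omega\ge0$, with probability at least $1-2e^{-5k}$,
\begin{equation}\label{trc}
|\tr[\Omega(\hat A_M-A_M)]|\le C_0\delta\tr[\Omega B_M].
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be $J_M$, or the positive or negative part of $W_M$, so that $0\le V\lesssim J_M$. For a bounded linear map $D$ from $\mathcal H$ to $\mathcal H$ or to $\mathbb C$, let $\Gamma_D$ send the innovations $\xi$ to the square integrable function $\alpha\mapsto V(\omega-\alpha)^{1/2}D\tilde X_\alpha$. Then $\|\Gamma_D\xi\|^2=\tr[D(V*\mathcal I)(\omega)D^*]$. We claim that
\begin{equation}\label{gam}
\|\Gamma_D\|_2^2\lesssim\tr[DB_MD^*],\qquad\|\Gamma_D\|^2\lesssim\frac MT\|DB_MD^*\| .
\end{equation}
The first bound holds because $\|\Gamma_D\|_2^2=\E\|\Gamma_D\xi\|^2$ and $V*N_T\lesssim J_M$. For the second, take $g$ with $\int\|g\|^2=1$. Since $R_u=\int F_xe^{iux}dx$,
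\[
\|\Gamma_D^*g\|^2=\E|\langle\Gamma_D\xi,g\rangle|^2=\int\langle DF_xD^*w(x),w(x)\rangle\,dx,
\]
where $w(x)=(2\pi)^{-1/2}\int H_T(x-\alpha)V(\omega-\alpha)^{1/2}g(\alpha)\,d\alpha$. By Cauchy--Schwarz and Lemma \ref{ker}(i)--(ii),
\[
\|w(x)\|^2\lesssim T^{-1}J_M(\omega-x)\,(J_T*\|g\|^2)(x).
\]
Lemma \ref{ker}(iii) now gives (\ref{gam}).

Apply (\ref{kmr}) to the maps $D=\langle\cdot,v\rangle$ with $\langle(B_M+\varepsilon)v,v\rangle\le1$. By (\ref{gam}), $d_F\lesssim1$ and $d_O\lesssim\sqrt{M/T}$. Moreover, in operator norm, $\Gamma_D$ is a Lipschitz function of $B_M^{1/2}v$ with constant $O(\sqrt{M/T})$. The vectors $B_M^{1/2}v$ form an ellipsoid whose squared semi-axes sum to at most $20k$, so its Gaussian width is $O(\sqrt k)$. The majorizing measure theorem \cite[(2.2)]{KMR} gives $\gamma_2\lesssim\delta$. Taking $x$ to be a large multiple of $\delta$, we obtain
\[
\pm\big((V*\mathcal I)(\omega)-\E(V*\mathcal I)(\omega)\big)\lesssim\delta(B_M+\varepsilon)
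\]
with probability at least $1-2e^{-5k}$. By Lemma \ref{ker}(ii), both $\pm(\E\hat F_M-(W_M*F)(\omega))$ and $\pm(\E\hat A_M-A_M)$ are at most $C(M/T)A_M$. With Lemma \ref{ker}(iii), this proves (\ref{op}). For (\ref{trc}), argue in the same way with the single map $D=\Omega^{1/2}$, for which $\gamma_2=0$.
\end{proof}

The next lemma replaces the unknown quantities in (\ref{op}) by observable ones. Put $b=\tr E_M+M^{-p}$.

\begin{lemma}\label{feas}
There is $\kappa_0(\lambda,h,\nu)$ such that, if $\kappa\ge\kappa_0$ and $(M,k)$ is admissible, the following holds with probability at least $1-10e^{-5k}$. The operator $G=F_\omega$ satisfies (\ref{C1}) and (\ref{C2}) with $\kappa b$ in place of $b_M(q)$, and
\begin{equation}\label{emp}
\tau_k(\hat A_M)\le2Lk^{-s}+b,\qquad\hat A_M\le2B_M+4(Lk^{-s}+b)/k .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $M$, and write $\hat\tau=\tau_k(\hat A)$. Take $\kappa_0\ge16C_0^2$, so that $C_0\delta\le1/4$. Let $\varepsilon$ be the least number $\varepsilon\ge b/k$ with $\tr[B(B+\varepsilon)^{-1}]\le20k$. We work on the event where (\ref{op}) holds and (\ref{trc}) holds for $\Omega=(B+\varepsilon)^{-1}$ and for $\Omega=I-P_k$. By (\ref{op}),
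\begin{equation}\label{two}
\hat A\le2(B+\varepsilon),\qquad B+\varepsilon\le2(\hat A+E+\varepsilon).
\end{equation}
We claim that
\begin{equation}\label{eps}
k\varepsilon\le\hat\tau+b .
\end{equation}
This is clear if $\varepsilon=b/k$. Otherwise, with $\Omega=(B+\varepsilon)^{-1}$, we have $\tr[\Omega B]=20k$ and $\tr[\Omega E]\le k$. Then (\ref{trc}) gives $\tr[\Omega\hat A]\ge14k$. On the other hand, separating the $k$ largest eigenvalues of $\hat A$ and using (\ref{two}) gives $\tr[\Omega\hat A]\le2k+\hat\tau/\varepsilon$. This proves (\ref{eps}).

Condition D and (\ref{trc}) give $\hat\tau\le\tr[(I-P_k)\hat A]\le2Lk^{-s}+b$. Together with (\ref{two}) and (\ref{eps}), this proves (\ref{emp}). For a projection $P$ of rank at most $k$, the bounds (\ref{op}), (\ref{two}) and (\ref{eps}) yield
\[
|\tr[P(F_\omega-\hat F)]|\le2C_0\delta\tr[P(\hat A+\hat\tau/k)]+2b,
\]
which gives (\ref{C1}).

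For (\ref{C2}), write $B=B'+B''$, where $B'$ carries the eigenvalues exceeding $\varepsilon$. Then $B'$ has rank at most $40k$, and $\tr B''\le40k\varepsilon$. Let $P$ project onto the range of $(I-\hat\Pi_{M,k})B'$. On this range $\hat A\le\hat\tau/k$, because the $(2k+1)$th eigenvalue of $\hat A$ is at most $\hat\tau/k$. Hence
\[
\tr[(I-\hat\Pi_{M,k})B']=\tr[PB']\le2\tr[P(\hat A+E+\varepsilon)]\lesssim\hat\tau+b .
\]
Since $F_\omega\lesssim B$, we obtain (\ref{C2}) once $\kappa_0$ is large enough.
\end{proof}

We shall also need a bound for $d$ that allows singular operators.

\begin{lemma}\label{chi}
Let $F,G\ge0$ be of trace class. Let $\mu_i$ be the non-zero eigenvalues of $S=F+G$, and let $\Delta_{ij}$ be the entries of $\Delta=G-F$ in corresponding orthonormal eigenvectors. Then
\[
d(F,G)^2\le8\sum_{i,j}\frac{|\Delta_{ij}|^2}{\mu_i+\mu_j},\qquad\sum_j\frac{|\Delta_{ij}|^2}{\mu_i+\mu_j}\le\mu_i .
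\]
\end{lemma}

\begin{proof}
Since $-S\le\Delta\le S$, the matrix $(\Delta_{ij}/\sqrt{\mu_i\mu_j})$ is a contraction. This gives the second inequality.

Both $F$ and $G$ vanish on the kernel of $S$. By (\ref{PS}), it suffices to prove the first inequality after compressing to finitely many eigenvectors. Let $Y_x=(1-x)F+xG$ for $0<x<1$. In an eigenbasis of $Y_x$, with eigenvalues $y_i$, the derivative of $Y_x^{1/2}$ is obtained by dividing the entries of $\Delta$ by $\sqrt{y_i}+\sqrt{y_j}$. Its squared Hilbert--Schmidt norm is therefore at most $\langle\Delta,\mathcal L_{Y_x}^{-1}\Delta\rangle$, where $\mathcal L_YZ=YZ+ZY$. Since $Y_x\ge\min(x,1-x)S$, we have $\mathcal L_{Y_x}^{-1}\le\min(x,1-x)^{-1}\mathcal L_S^{-1}$. The result follows from $\int_0^1\min(x,1-x)^{-1/2}dx=\sqrt8$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.} Put $a=1+s$.

\medskip\noindent\emph{Step 1: reduction to two deterministic inequalities.}
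The conclusion of Lemma \ref{feas} holds for all Fourier frequencies and all admissible pairs outside an event of probability $O(T^{-3})$. Since $\tr\hat G_\omega\le T$, that event contributes $O(1/T)$ to each risk. Also $\|F_\omega-F_{\omega'}\|_1\le L|\omega-\omega'|$. By (\ref{PS}), it therefore suffices to bound the losses on the good event at one Fourier frequency $\omega$, with uniform constants. Write $F=F_\omega$, $G=\hat G_\omega$ and $\Delta=G-F$.

Choose a constant $\gamma$ such that $\kappa b\le\gamma M^{-p}$ for all $M$. Let $q_*$ be the largest grid point not exceeding $p-\gamma/\log T$. With $x=\log M/\log T\in(0,1]$,
\[
\gamma\le e^{\gamma x}/x\le M^pb_M(q_*)\le e^{\gamma+1}/x .
\]
So $F$ satisfies (\ref{C1}) and (\ref{C2}) with $q=q_*$. The same is true of $\Pi F\Pi$, where $\Pi$ projects onto the span of the data. Indeed, $\hat F_M$, $\hat A_M$ and $\hat\Pi_{M,k}$ are unchanged by this compression. Moreover, $\Pi P\Pi$ is a convex combination of projections of rank at most $k$, and its trace is at most $\tr P$. Hence $\hat q\ge q_*$ and $G\in\mathcal C(q_*)$.

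Now compare the constraints for $F$ and $G$, and use (\ref{emp}). For any fixed $c_2>0$, all admissible $(M,k)$ with $M\ge T^{c_2}$, and all projections $P$ of rank $j\le k$, we get
\begin{align}
|\tr[P\Delta]|&\lesssim\sqrt{kM/T}\,\big(\tr[PA_M]+jk^{-a}\big)+M^{-p},\label{D1}\\
\tau_{2k}(G)&\lesssim k^{-s}+M^{-p}.\label{D2}
\end{align}

From here on $j$ and $k$ range over $1,2,4,\dots$. Let $\ell$ be the least power of two with $\ell\ge\log T$, and put $\bar k=\max(k,\ell)$. Let $K$ be the largest power of two with
\[
K^{p+s}\le(2\kappa)^{-p-1}T^p .
\]
Then $K\ge\ell$ and $K^{-s}\asymp(K/T)^p\asymp T^{-ps/(p+s)}$. Taking $k=K$ and $M\asymp T/K$ in (\ref{D2}) gives $\tau_{2K}(G)\lesssim K^{-s}$. Condition D gives $\tau_K(F)\lesssim K^{-s}$. Writing $S=F+G$ and $\sigma_i(\cdot)$ for the $i$th largest singular value, we conclude that
\begin{equation}\label{tail}
\tau_{3K}(S)\lesssim K^{-s},\qquad\sum_{i>3K}\sigma_i(\Delta)\lesssim K^{-s},\qquad\sum_{i>4K}\sigma_i(\Delta)^2\lesssim K^{-a-s}.
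\end{equation}

\noindent\emph{Step 2: few directions receive much power from neighbouring frequencies.}
Put $s'=s(1-2/p)$. We claim that every projection $P\le I-P_j$ satisfies
\begin{equation}\label{leak}
\tr[PA_M]\le\tr[PF]+CM^{-2}j^{-s'} .
\end{equation}
Let $\varphi(\alpha)=\tr[PF_\alpha]$, so that $0\le\varphi\le Lj^{-s}$, and let $m=\lceil j^{s/p}\rceil$. Bernstein's inequality for trigonometric polynomials gives $\|(W_m*\varphi)''\|_\infty\lesssim m^2j^{-s}$. Condition S gives $\|(\varphi-W_m*\varphi)''\|_\infty\lesssim m^{2-p}$. Hence $\|\varphi''\|_\infty\lesssim j^{-s'}$. As $J_M$ is even and has second moment $O(M^{-2})$, the claim follows.

\medskip\noindent\emph{Step 3: a bandwidth for each singular value.}
Let $U_1=\mathcal H$. For $k\ge2$, let $U_k$ be the spectral subspace of $S$ for the interval $[0,k^{-a}]$. Let $\Delta_k$ be the compression of $\Delta$ to $U_k$. For $j\le k\le K$, define
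\[
z=jk^{-a},\qquad M_1=\Big(\frac T{z^2\bar k}\Big)^{1/(2p+1)},\qquad M_2=\Big(\frac{j^{-s'}}z\Big)^{1/2},
\]
\[
y(k,j)=z\min\big\{1,\ \bar k\max(M_1,M_2)/T\big\}.
\]
The role of $M_1$ is to control the bias, and that of $M_2$ is to control the last term of (\ref{leak}). Note that $M_1\ge(T/K)^{1/(2p+1)}\ge T^{c_2}$ for some $c_2(p,s)>0$. When $j=k$, the choice of $K$ ensures that
\begin{equation}\label{diag}
M_2=k^{s/p}\le M_1,\qquad2\kappa\bar kM_1\le T .
\end{equation}
Indeed, the first inequality is equivalent to $\bar kk^{s/p}\le T$, and the second follows from $(\bar kM_1)^{2p+1}\le TK^{2p+2s}$.

We claim that, for all $j,k\le K$ and with $n=\max(j,k)$,
\begin{equation}\label{sv}
j\,\sigma_{4j-3}(\Delta_k)^2\lesssim n^{-a}y(n,j).
\end{equation}
Let $z,M_1,M_2$ be the quantities attached to the pair $(n,j)$, and let $M$ be the least power of two that is at least $\max(M_1,M_2)$. Write $\sigma=\sigma_{4j-3}(\Delta_k)$, and assume that $\sigma>0$.

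If $(M,\bar n)$ is not admissible, then $j<k$ by (\ref{diag}), and $y(k,j)\asymp z$. In this case (\ref{sv}) follows from $\|\Delta_k\|\le k^{-a}$.

Suppose that $(M,\bar n)$ is admissible. At least $2j-1$ eigenvalues of $\Delta_k$ have the same sign and modulus at least $\sigma$. Since $P_j$ has rank less than $j$, the span of their eigenvectors contains a $j$-dimensional subspace of the kernel of $P_j$. Let $P$ project onto this subspace. Then $|\tr[P\Delta]|\ge j\sigma$. Moreover $\tr[PF]\lesssim z$. For $j<k$ this holds because the subspace lies in $U_k$, and for $j\ge k$ it holds by Condition D. Since $M\ge M_2$, (\ref{leak}) gives $\tr[PA_M]\lesssim z$. Since $M\ge M_1$, we have $M^{-p}\le z\sqrt{\bar nM/T}$. Applying (\ref{D1}) to the pair $(M,\bar n)$ gives $j\sigma\lesssim z\sqrt{\bar nM/T}$, which is (\ref{sv}).

Group the singular values into the blocks $4j-3\le i\le8j-4$, and use (\ref{tail}) for the remaining ones. This gives
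\begin{equation}\label{hs}
\|\Delta_k\|_2^2\lesssim k^{-a}\sum_{j\le k}y(k,j)+\sum_{k<j\le K}j^{-a}y(j,j)+K^{-a-s}.
\end{equation}
In Lemma \ref{chi}, assign each pair of eigenvectors to the largest $k\le K$ for which both lie in $U_k$. If $k<K$, their eigenvalues sum to more than $(2k)^{-a}$. By the second inequality of the lemma, the pairs with $k=K$ contribute at most the trace of $S$ on $U_K$. That trace is at most $3K\cdot K^{-a}+\tau_{3K}(S)\lesssim K^{-s}$. Since $\sum_{k<j}k^a\lesssim j^a$, we arrive at
\begin{equation}\label{sum}
d(F,G)^2\lesssim\sum_{k<K}k^a\|\Delta_k\|_2^2+K^{-s}\lesssim\sum_{j\le k\le K}y(k,j)+K^{-s}.
\end{equation}

\noindent\emph{Step 4: summation.}
Put $\beta=\min(1,s)$. Then $y\le y_1+y_2$, where
\[
y_1=\frac{z\bar kM_1}T=z^{2r-1}\Big(\frac{\bar k}T\Big)^r,\qquad
y_2=z\Big(\frac{\bar kM_2}T\Big)^\beta=\Big(\frac{\bar k}T\Big)^\beta k^{-a(1-\beta/2)}j^{\zeta}
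\]
and $\zeta=1-\beta(1+s')/2$. Since $2r>1$,
\[
\sum_{j\le k\le K}y_1\lesssim(\ell/T)^r+T^{-r}\sum_{k\le K}k^{r-s(2r-1)} .
\]
The last exponent vanishes exactly at $s=2p/(2p-1)$. For larger $s$, the last term is $O(T^{-r})$. For smaller $s$, it is of order $(K/T)^rK^{-s(2r-1)}\asymp K^{-s}$. At equality it is $O(T^{-r}\log T)$.

For $y_2$, note that $\beta\le a(1-\beta/2)$. For $s\ge1$ this says that $a\ge2$, and for $s<1$ it says that $s^2+s\le2$. If $\zeta\le0$, each of the $O(\ell^2)$ terms $y_2$ is therefore at most $(\ell/T)^\beta$. If $\zeta>0$, the sum over $j\le k$ is at most a constant times its last term, which is $k^{-s}(\bar kk^{s/p}/T)^\beta$. For $\ell\le k\le K$ these terms form a geometric progression whose last term is at most $K^{-s}$. In either case
\[
\sum_{j\le k\le K}y_2\lesssim\ell^{C}T^{-\beta}+K^{-s}.
\]
Finally, $\ell^CT^{-\beta}=o(\rho_T)$, because $r<1$ and $ps/(p+s)<s$. With (\ref{sum}), this proves (\ref{R1}).

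For the other two losses, take $k=1$. By (\ref{diag}), $y(j,j)\le j^{-s(2r-1)}(\bar j/T)^r$. Since $K^{-a-s}\lesssim1/T$, the bound (\ref{hs}) gives $\|\Delta\|_2^2\lesssim(\ell/T)^r$, which is (\ref{R3}). By (\ref{sv}) and (\ref{tail}),
\[
\|\Delta\|_1\lesssim\sum_{j\le K}\big(j^{-s}y(j,j)\big)^{1/2}+K^{-s}\lesssim(\ell/T)^{r/2}+T^{-r/2}\sum_{j\le K}j^{r(1/2-s)}+K^{-s}.
\]
The middle term is $O(T^{-r/2})$ for $s>1/2$, $O(K^{-s})$ for $s<1/2$, and $O(T^{-r/2}\log T)$ for $s=1/2$. This proves (\ref{R2}). \qed

\subsection{Proof of Theorem \ref{lower}}

We use Fano's method \cite[Theorem 2.5]{Tsy}. Suppose that $N\to\infty$ hypotheses are pairwise $\epsilon$-separated in a metric, and that their Kullback--Leibler divergences from a common law are at most a small constant times $\log N$. Then every estimator errs by at least $\epsilon/2$ under one of them, with probability bounded away from zero.

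Let $g_M(\alpha)=M^{-2}|\sum_{u=1}^Me^{iu\alpha}|^2$. This is a trigonometric polynomial of degree less than $M$, whose coefficients are non-negative and sum to one. It equals one at zero, vanishes at the other multiples of $2\pi/M$ on the circle, and satisfies $\int g_M^2\le2\pi/M$.

Consider a Gaussian series in a real $n$-dimensional subspace, with spectral density $\varepsilon(I_n+g(\alpha)U)$. Here $g$ is real and even, $U$ is real and symmetric, and $\|g\|_\infty\|U\|\le1/2$. The covariance matrix of $T$ observations is $2\pi\varepsilon(I+\Xi)$, where $\Xi$ is the Kronecker product of $U$ with the Toeplitz matrix of $g$. The divergence from the series with $g=0$ is
\begin{equation}\label{kl}
\tfrac12\tr[\Xi-\log(I+\Xi)]\le\|\Xi\|_2^2\le\frac T{2\pi}\|U\|_2^2\int g^2 .
\end{equation}
Below, $c_3$ and $c_4$ are small positive constants. The first is chosen so that Conditions S and D hold, and the second so that the divergences are small enough.

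\medskip\noindent\emph{The first term.}
Take $n=1$, $M=\lceil(T/\log T)^{1/(2p+1)}\rceil$ and $\alpha_i=2\pi i/M$ for $1\le i<M/2$. Let
\[
f_i(\alpha)=c_3\big[1+c_4M^{-p}\{g_M(\alpha-\alpha_i)+g_M(\alpha+\alpha_i)\}\big].
\]
These spectra belong to the class. For $i\ne i'$, the values of $f_i$ and $f_{i'}$ at $\alpha_i$ differ by order $M^{-p}$, and so do their square roots. By (\ref{kl}), the divergences are $O(c_4^2TM^{-2p-1})=O(c_4^2\log M)$. Since $M^{-2p}\asymp(\log T/T)^r$, this gives the first term in each of the three rates.

At $\omega=0$, compare instead the two spectra $c_3$ and $c_3(1+c_4M^{-p}g_M)$, with $M=\lceil T^{1/(2p+1)}\rceil$. Their divergence is $O(c_4^2)$, and the two-point method gives the bound $T^{-r}$.

\medskip\noindent\emph{The second term.}
Take $n=\lceil T^{p/(p+s)}\rceil$ and $M=\lceil n^{s/p}\rceil$, so that $nM\ge T$. At least half of all symmetric $n\times n$ sign matrices have operator norm at most $C\sqrt n$. Such a matrix has $m=n(n+1)/2$ free entries, and by Hoeffding's inequality a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all the matrices. Greedy selection and rescaling give at least $e^{n^2/16}/2$ symmetric matrices $U$ with $\|U\|\le1$ and pairwise distances $\|U-U'\|_2^2\gtrsim n$. Let
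\[
F^U_\alpha=c_3n^{-1-s}\big(I_n+c_4g_M(\alpha)U\big).
\]
Condition S holds because $n^{-s}M^p\lesssim1$. Condition D holds with $P_k=0$ for $k\le n$, and with $P_k$ the projection onto the subspace for $k>n$. By (\ref{kl}), the divergences are at most $c_4^2Tn/M\le c_4^2n^2$. The inequality $\|A-B\|_2\le(\|A\|^{1/2}+\|B\|^{1/2})\,d(A,B)$ and (\ref{PS}) give
\[
\|F_0^U-F_0^{U'}\|_1\ge d(F_0^U,F_0^{U'})^2\gtrsim n^{-s}\asymp T^{-ps/(p+s)} .
\]
Fano's method yields the second term in (\ref{R1}) and (\ref{R2}), already at $\omega=0$. \qed

\subsection{Proof of Corollary \ref{cor}}

The set $\mathcal C(\hat q)$ at $\omega=0$ is invariant under complex conjugation, so its element of least norm is real. The first claim then follows from (\ref{PS}) and (\ref{R1}).

For the second, take a real cylindrical Gaussian white noise that is independent of the data. Pass it through the two filters with transfer functions $(2\pi F_\omega)^{1/2}$ and $(2\pi\hat G_\omega)^{1/2}$, both of which have real coefficients. Given the data, the outputs $\{X_t'\}$ and $\{X_t^*\}$ are jointly stationary and have the required laws. By Parseval's identity and (\ref{R1}),
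\[
\E\|X_t^*-X_t'\|^2=\E\int_{-\pi}^\pi d(\hat G_\omega,F_\omega)^2\,d\omega=O(\rho_T),
\]
which completes the proof. \qed

\end{document}
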